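# The Exact Communication Cost of Multiview Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiview learning, the views often reside with different parties. We determine, including the leading constant, how many bits the parties must exchange to learn a shared representation. The model has any fixed number of Gaussian views, each of dimension of order $d$, with cross-covariances of any fixed ranks. There is a sharp threshold at $d\log_2 d/(2\Gamma)$ bits, where $\Gamma$ is the optimal value of a nonconvex multiview CCA problem. Below the threshold, no party can find a direction with nonvanishing correlation with the signal, even with unlimited samples, memory and interaction. Above it, a Hebbian protocol with linear memory succeeds. If the correlation structure is irreducible, every party then recovers its entire signal subspace. For equal correlations on the edges of a graph, the threshold is determined by the clique number. For two views with distinct canonical correlations, the leading $j$ canonical pairs together cost the same, to first order, as the $j$-th pair alone. The lower bound rests on a Stein identity, which shows that every protocol obeys the same linear dynamics as a Hebbian iteration.

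## 1 Introduction

Multiview representation learning looks for low-dimensional structure shared by several measurements of the same objects. For two views, the standard tools are partial least squares (PLS) and canonical correlation analysis (CCA). For three or more views, there are several competing objectives (Kettenring, 1971; Nielsen, 2002).

Chen et al. (2017) compare two approaches to online PLS. The convex approach of Arora et al. (2016) maintains a matrix as large as the cross-covariance. The nonconvex approach maintains two vectors and applies the Hebbian update
$$u\leftarrow u+\eta\,(Y^\top v)\big(X-(X^\top u)u\big),\qquad v\leftarrow v+\eta\,(X^\top u)\big(Y-(Y^\top v)v\big).\tag{1.1}$$
Using diffusion approximations, they describe three phases: escape from an unstable equilibrium, a deterministic traverse, and fluctuation around the optimum. Their analysis treats two views and one pair of directions.

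The two halves of (1.1) interact only through the scalars $X^\top u$ and $Y^\top v$. When the views are held at different sites, (1.1) is therefore a cheap communication protocol. By contrast, estimating the whole covariance matrix takes about $d^2$ bits, even with interaction (Rahmani et al., 2025). How far can the saving go? Is the escape phase a defect of one algorithm, or a property of the problem? And what replaces (1.1) when there are many views and many directions?

We answer these questions for $K$ Gaussian views of dimensions $d_k\asymp d$ with cross-covariances of bounded rank. The answer is a threshold $B^*$, given asymptotically by
$$\frac{\log_2 d}{2B^*}=\max\Big\{\sum_{k\ne l}\operatorname{Cov}(u_k^\top X_k,u_l^\top X_l)^2:\ \sum_k\sqrt{d_k}\,\operatorname{Var}(u_k^\top X_k)=1\Big\}.\tag{1.2}$$

1. With $\beta B^*$ bits and $0<\beta<1$, the best achievable squared overlap with the signal is $d^{\beta-1+o(1)}$. Thus no protocol can avoid the escape phase, and its optimal growth rate is given by (1.2).
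2. With $\beta B^*$ bits and $\beta>1$, a Hebbian protocol finds a signal direction with vanishing error. If the correlation structure is irreducible, it finds all of them. Irreducibility is generic for $K\ge3$ views of equal rank.
3. For two views with canonical correlations $\rho_1>\rho_2>\cdots$, the leading $j$ pairs have the sharp threshold $\sqrt{d_1d_2}\,\log_2 d/\rho_j^2$.

The objective in (1.2) is Kettenring's sum-of-squares criterion, under a weighted version of a constraint considered by Nielsen (2002). Our result gives it an operational meaning. It also contains the maximum clique problem, so computing the threshold is NP-hard when $K$ is part of the input.

The closest published work concerns correlation between separately held features. Hadar et al. (2019) find the exact cost of estimating a scalar correlation, where interaction does not help. Sahasranand and Tyagi (2021) study testing between a vector and a scalar, and Rahmani et al. (2025) treat unstructured covariance matrices. These results do not give a superlinear interactive lower bound for finding a direction. Logarithmic lower bounds for eigenvector computation are known for matrix-vector queries (Simchowitz et al., 2018), and Dey (2026) finds a sharp $d\log d$ sample threshold for Oja's algorithm. Those results restrict the form of the algorithm, whereas our messages are arbitrary. Dudeja and Hsu (2022) study tensor CCA under memory constraints, by splitting samples rather than views among parties.

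**Notations.** We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\mathrm{KL}$ for relative entropy in nats. Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one. The symbol $\Lambda$ denotes a deterministic quantity of size $(\ln d)^{O(1)}$, which may change from line to line. In the lower bound, no constant depends on the sample size or on the protocol.

## 2 Stochastic Nonconvex Optimization over Separated Views

**Assumption 2.1.** The number of views $K\ge2$ and the ranks $r_1,\dots,r_K$ are fixed, and $r=\sum_kr_k$. The matrix $R\in\mathbb R^{r\times r}$ is fixed, known and positive definite. It has blocks $R_{kl}\in\mathbb R^{r_k\times r_l}$, with $R_{kk}=I$ and $R\neq I$. The dimensions satisfy $d_k/d\to c_k\in(0,\infty)$. A sample is a centered Gaussian vector $(X_1,\dots,X_K)$ with
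$$\operatorname{Cov}(X_k)=I_{d_k},\qquad \operatorname{Cov}(X_k,X_l)=U_kR_{kl}U_l^\top\quad(k\ne l),$$
where each $U_k\in\mathbb R^{d_k\times r_k}$ is unknown and has orthonormal columns.

Every centered nondegenerate Gaussian law takes this form, for suitable ranks, after each view is whitened. Whitening needs no communication, and it makes PLS and CCA coincide.

**Definition 2.2.** In a *$B$-bit protocol*, party $k$ sees view $k$ of $n$ independent samples, where $n$ is arbitrary. The parties write at most $B$ bits on a common board. The next speaker is determined by the board and the public randomness. Its bit is any measurable function of its data, the board, and public and private randomness. At the end, party $k$ outputs a unit vector $\hat u_k$. The *overlap* is $\max_k\|U_k^\top\hat u_k\|_2^2$.

In latent coordinates, (1.2) becomes
$$\Gamma=\max_{v_k\in\mathbb R^{r_k}}\ \sum_{k\ne l}(v_k^\top R_{kl}v_l)^2\quad\text{subject to}\quad\sum_k\sqrt{c_k}\,\|v_k\|_2^2=1,\qquad B^*=\frac{d\log_2d}{2\Gamma},\tag{2.1}$$
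where the sum runs over ordered pairs. Fix a maximizer $v$, and set $\sigma_{kl}=v_k^\top R_{kl}v_l$ and $\alpha_k=\sqrt{c_k}\|v_k\|_2^2$. By homogeneity, the KKT conditions are
$$\sum_{l\ne k}\sigma_{kl}R_{kl}v_l=\Gamma\sqrt{c_k}\,v_k,\qquad\text{which imply}\qquad\sum_{l\neq k}\sigma_{kl}^2=\Gamma\alpha_k.\tag{2.2}$$

These conditions suggest a protocol in which party $k$ sends a fraction $\alpha_k$ of the bits. Call $k$ *active* if $\alpha_k>0$. Fix $\gamma>0$ and a positive integer $q$. Let $m_q$ be the expected maximum of $2^q$ independent standard normal variables. Each active party starts from an independent $g_k\sim N(0,I_{d_k})$, and the following stage is repeated.

**Broadcast.** Each active party $l$ takes $b_l=\lceil\gamma\alpha_ld_l/(m_q^2\Gamma c_l)\rceil$ groups of $2^q$ fresh samples. Different parties use different samples. For each group, it writes the index of the sample that maximizes $X_l^\top g_l$.

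**Hebbian update.** Let $h_{kl}$ be $b_l^{-1/2}$ times the sum of view $k$ over the samples selected by $l$. Each active party sets
$$g_k\leftarrow\frac1{\sqrt{1+\gamma}}\Big(g_k+\sum_{l\ne k,\ l\text{ active}}\sigma_{kl}\sqrt{\frac{\gamma}{\Gamma\alpha_k}}\;h_{kl}\Big).\tag{2.3}$$

Sending the index of a maximum is due to Hadar and Shayevitz (2019). Here it replaces the scalars exchanged in (1.1).

## 3 Optimization Landscape

The upper and lower bounds use two different descriptions of $\Gamma$. Let $\Omega$ be the symmetric matrix with zero diagonal blocks and $\Omega_{kl}=\sigma_{kl}R_{kl}/(c_kc_l)^{1/4}$. For a tuple $N$ of positive semidefinite matrices $N^k\in\mathbb R^{r_k\times r_k}$, define
$$\Phi_k(N)=\sum_{l\ne k}R_{kl}N^lR_{lk},\qquad Q(N)=\sum_k\operatorname{tr}\big(N^k\Phi_k(N)\big).$$

**Proposition 3.1.** The number $\Gamma$ is an eigenvalue of $\Omega$, and $\|\Omega\|_2=\Gamma$. Moreover,
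$$Q(N)\le\Gamma\Big(\sum_k\sqrt{c_k}\operatorname{tr}N^k\Big)^2.$$

The next proposition evaluates the threshold. Let $\rho=\max_{k\ne l}\|R_{kl}\|_2$.

**Proposition 3.2.**

1. If $K=2$, then $B^*=(1+o(1))\sqrt{d_1d_2}\,\log_2d/\rho^2$.
2. If all $c_k=1$, then $\rho^2/2\le\Gamma\le(1-1/K)\rho^2$.
3. Suppose all $c_k=r_k=1$, and $|R_{kl}|=\rho$ on the edges of a graph, with all other off-diagonal entries zero. If the graph has clique number $\omega$, then
$$B^*=\frac{\omega}{2(\omega-1)}\cdot\frac{d\log_2d}{\rho^2}.$$

Both proofs are in Appendix A. With equal dimensions, any number of views saves less than a factor of two over the best pair. A triangle-free correlation graph saves nothing, however large its degrees.

## 4 Global Convergence of the Hebbian Protocol

**Definition 4.1.** A family of subspaces $V_k\subseteq\mathbb R^{r_k}$ is *invariant* if $R_{kl}V_l\subseteq V_k$ for all $k,l$. We call $R$ *irreducible* if the only invariant families are the zero family and the full family.

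Irreducibility says that the latent variables do not split into two independent multiview sources. If all $r_k=1$, it means that the correlation graph is connected.

If $K\ge3$ and the ranks are equal, almost every $R$ is irreducible. Indeed, generically all blocks are invertible, $R_{12}R_{21}$ has simple spectrum, and $R_{13}R_{31}$ has no zero entry in the eigenbasis of $R_{12}R_{21}$.

**Theorem 4.2.** Suppose Assumption 2.1 holds, and fix $\beta,\epsilon>0$. For large $d$, there is a protocol with at most $\beta B^*$ bits, $O(d\log d)$ samples and $O(d)$ stored real numbers per party, such that the following hold for all $U_1,\dots,U_K$.

1. If $\beta\le1$, the overlap is at least $d^{\beta-1-\epsilon}$ with high probability.
2. If $\beta>1$, the overlap tends to one in probability.
3. If $\beta>1$ and $R$ is irreducible, every party also outputs $\hat U_k$ with $\|\hat U_k\hat U_k^\top-U_kU_k^\top\|_2\to0$ in probability.

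The proof is in Appendix B. While the overlap is small, (2.3) is a noisy power iteration with the matrix $I+\gamma\Omega/\Gamma$. This escape phase accounts for the whole leading term. The remaining work takes $o(d\log d)$ bits.

## 5 Global Dynamics of Arbitrary Protocols

Our main theorem shows that no protocol escapes faster.

**Theorem 5.1.** Suppose Assumption 2.1 holds, and let $U_1,\dots,U_K$ be independent and uniformly distributed. Fix $\beta,\epsilon>0$. For every sequence of protocols with at most $\beta B^*$ bits and arbitrary sample sizes,
$$\mathbb P\Big(\max_k\|U_k^\top\hat u_k\|_2^2\ge d^{\beta-1+\epsilon}\Big)\to0.$$

We now state the steps of the proof. All details are in Appendix C.

Consider a protocol with $B=O(d\log d)$ bits. Fix its public randomness, and pad it to exactly $B$ bits. Let the speaker flip each bit with probability $d^{-2}$, which changes the outcome with probability $o(1)$. Let $\Pi_t$ denote the first $t$ bits.

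Complete $U_k$ to a uniformly random orthogonal matrix $O_k$. The $n\times d_k$ data matrix of party $k$ is then $[Z_k,W_k]O_k^\top$. Here $Z=[Z_1,\dots,Z_K]$ has independent $N(0,R)$ rows, each $W_k$ is a standard Gaussian matrix, and $Z$, the $W_k$ and the $O_k$ are independent. Averaging over $O_k$ and the private randomness gives
$$\mathbb P(\Pi_t=\pi\mid Z,W)=\prod_ka_k^\pi([Z_k,W_k]).\tag{5.1}$$

Each $a_k^\pi$ is invariant under right multiplication by orthogonal matrices. Each new bit multiplies the speaker's factor by a number in $[d^{-2},1]$. Thus any product of the factors lies in $[e^{-L},1]$, where $L=2B\ln d\le\Lambda d$. Given $(Z,\Pi_t)$, the $W_k$ are independent, and the law of $W_k$ depends only on $(Z_k,\Pi_t)$.

### 5.1 A Closed Linear System

Let $J_k=\lfloor(1-1/\ln d)(d_k-r_k)\rfloor$. Draw $j_k$ uniformly from $\{0,\dots,J_k-1\}$, independently of everything else. We call the first $j_k$ columns of $W_k$ *pinned*, and we write $x_k\in\mathbb R^n$ for the next column. Conditioning on a random number of variables to decorrelate the rest is a known device (Montanari, 2008; Raghavendra and Tan, 2012).

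Let $\mathcal G_t$ be generated by $Z$, $\Pi_t$, the $j_k$ and the pinned columns. Define
$$D_t^k=\mathbb E[x_kx_k^\top\mid\mathcal G_t]-I_n.$$
This matrix records what the board reveals about the noise in view $k$. It depends only on $Z_k$, $\Pi_t$ and the pinned columns of $W_k$.

Let $[P_1,\dots,P_K]=ZR^{-1}$, and set
$$F_k=Z_k-P_k=\sum_{l\ne k}P_lR_{lk},\qquad M_t^k=D_t^kF_k,\qquad Y_t^k=\sum_{l\ne k}M_t^lR_{lk}.\tag{5.2}$$

**Lemma 5.2.** Let $A$ be a matrix with $n$ rows and $\|A\|_{\rm F}\le1$. Suppose it is a function of $\Pi_t$, the pinned columns and $(Z_k)_{k\ne l}$. Then
$$\mathbb E\|A^\top(P_l-M_t^l)\|_{\rm F}^2\le\Lambda.$$

Thus party $k$ may replace $F_k$ by $Y^k_t$ in every such test, and $M^k_t\approx D^k_t\sum_{l\ne k}M^l_tR_{lk}$. The error is polylogarithmic however large $n$ is. The proof rotates a signal column into a noise column, an operation that the protocol cannot detect. Infinitesimal rotations are a standard source of Stein identities (Chatterjee and Meckes, 2008).

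### 5.2 Messages Open New Directions

The next lemma says that later messages barely change $D^k$ between directions that are already known. It also says that different parties open nearly orthogonal directions. Martingales of conditional moments were used to analyze protocols by Girish et al. (2023).

**Lemma 5.3.** Let $s\le t$ and $\Delta^k=D^k_t-D^k_s$. Then
$$\mathbb E\big[\|\Delta^k\|_{\rm F}^2\mid Z,\Pi_t\big]\le\Lambda(t-s)/d.\tag{5.3}$$
If $A,A'$ are $\mathcal G_s$-measurable with Frobenius norms at most one, then
$$\mathbb E\|A^\top\Delta^kA'\|_{\rm F}^2\le\Lambda d^{-1/2},\qquad\mathbb E\|A^\top\Delta^k\Delta^lA'\|_{\rm F}^2\le\Lambda d^{-1/4}\quad(k\ne l).\tag{5.4}$$

### 5.3 The Cost of Escaping

Let $\kappa_k$ be the relative entropy of the law of $x_k$ given $\mathcal G_B$ with respect to $N(0,I_n)$. Growth of the linear system forces these entropies to be large.

**Proposition 5.4.** There is a deterministic sequence $\epsilon_d\to0$ such that, with high probability,
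$$\sum_kc_k\kappa_k\ \ge\ \frac{1-\epsilon_d}{2\Gamma}\ln\Big(1+\sum_k\|M_B^k\|_{\rm F}^2\Big)-\epsilon_d\ln d.$$

View $k$ has about $c_kd$ noise columns, and the board carries at most $B\ln2$ nats about all of them together. Theorem 5.1 follows by comparing these two quantities.

### 5.4 Extension to Several Canonical Pairs

For $K=2$ and rank greater than one, $R$ is never irreducible. Each canonical pair then has its own threshold. Learning the pairs one after another would add their costs, but this is unnecessary.

**Theorem 5.5.** Suppose Assumption 2.1 holds with $K=2$ and $R_{12}=\operatorname{diag}(\rho_1,\dots,\rho_p)$, where $\rho_1\ge\dots\ge\rho_p>0$. Suppose each of $\rho_1,\dots,\rho_j$ has multiplicity one. Let $B_j=\sqrt{d_1d_2}\,\log_2d/\rho_j^2$, and fix $\epsilon\in(0,1)$.

1. With $(1-\epsilon)B_j$ bits and independent uniform $U_1,U_2$, the inner product of $\hat u_k$ with the $j$-th column of $U_k$ tends to zero in probability, for $k=1,2$.
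2. With $(1+\epsilon)B_j$ bits, both parties can recover their first $j$ columns up to sign, with error tending to zero in probability.

The proof is in Appendix C.6. A single vector per party carries all $j$ directions, in the spirit of single-vector Krylov methods (Meyer et al., 2024).

## 6 Discussions

The slow escape described by Chen et al. (2017) is intrinsic when the views are separated, and a suitably weighted Hebbian rule performs it at the best possible rate. Several questions remain open.

1. Our protocols use the latent matrix $R$, although the lower bound holds whether or not $R$ is known. Can the same constant be attained without this knowledge?
2. Our threshold for finding a first direction holds for every $R$ in Assumption 2.1. The cost of finding all directions remains open for general reducible $R$, including two views with repeated canonical correlations.
3. We keep $K$ and the ranks fixed, and we do not identify the second-order term of the threshold.

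## References

Arora, R., Mianjy, P. and Marinov, T. (2016). Stochastic optimization for multiview representation learning using partial least squares. *ICML*.

Chatterjee, S. and Meckes, E. (2008). Multivariate normal approximation using exchangeable pairs. *ALEA* **4**.

Chen, Z., Yang, L. F., Li, C. J. and Zhao, T. (2017). Dropping convexity for more efficient and scalable online multiview learning. arXiv:1702.08134.

Dey, A. (2026). The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914.

Dudeja, R. and Hsu, D. (2022). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

Girish, U., Sinha, M., Tal, A. and Wu, K. (2023). Fourier growth of communication protocols for XOR functions. *FOCS*.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

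Hadar, U. and Shayevitz, O. (2019). Distributed estimation of Gaussian correlations. *IEEE Transactions on Information Theory* **65**.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kettenring, J. R. (1971). Canonical analysis of several sets of variables. *Biometrika* **58**.

Meyer, R. A., Musco, C. and Musco, C. (2024). On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. *SODA*.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* **19**.

Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* **17**.

Nielsen, A. A. (2002). Multiset canonical correlations analysis and multispectral, truly multitemporal remote sensing data. *IEEE Transactions on Image Processing* **11**.

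Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

Sahasranand, K. R. and Tyagi, H. (2021). Communication complexity of distributed high dimensional correlation testing. *IEEE Transactions on Information Theory* **67**.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* **6**.

## A Detailed Proofs in Section 3

### A.1 Proof of Proposition 3.1

By (2.2), the unit vector $w=(c_k^{1/4}v_k)_k$ satisfies $\Omega w=\Gamma w$. For any unit vector $z$, the tuple $z_k'=c_k^{-1/4}z_k$ is feasible in (2.1). The Cauchy–Schwarz inequality gives
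$$|z^\top\Omega z|=\Big|\sum_{k\ne l}\sigma_{kl}\,z_k'^\top R_{kl}z_l'\Big|\le\Gamma.$$

For the last claim, use the spectral decomposition to write $N^k=\mathbb Ez_kz_k^\top$, with independent random vectors satisfying $\|z_k\|_2^2=\operatorname{tr}N^k$. Then $Q(N)=\mathbb E\sum_{k\ne l}(z_k^\top R_{kl}z_l)^2$, and (2.1) applies by homogeneity. ∎

### A.2 Proof of Proposition 3.2

We have $(v_k^\top R_{kl}v_l)^2\le\rho^2\alpha_k\alpha_l/\sqrt{c_kc_l}$, and $\alpha$ ranges over the probability simplex. Equality holds for the best pair of views with its leading singular vectors. Since $\sum_{k\ne l}\alpha_k\alpha_l\le1-1/K$, parts 1 and 2 follow.

In part 3, $\Gamma=\rho^2\max_\alpha\alpha^\top G\alpha$, where $G$ is the adjacency matrix. By the theorem of Motzkin and Straus (1965), this maximum over the simplex equals $1-1/\omega$. ∎

## B Detailed Proofs in Section 4

**Lemma B.1.** Let $A$ be a fixed symmetric matrix with $\lambda=\|A\|_2>1$, and let $w$ be a unit vector with $Aw=\lambda w$. Suppose
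$$\phi_{i+1}=A\phi_i+\zeta_i+e_i.$$
Here $\phi_0$ is a nondegenerate centered Gaussian vector, and the $\zeta_i$ are i.i.d. centered Gaussian vectors independent of $\phi_0$. Their laws do not depend on $d$. Suppose that, with high probability, for all $i<N$,
$$\|e_i\|_2=O(d^{-1/4}u_i+u_i^3/d),\qquad u_i=\|\phi_i\|_2+\nu_i,$$
where $\nu_i\ge0$ and $\mathbb E\nu_i=O(1)$. If $N\to\infty$ and $\lambda^{2N}=o(d)$, then $\|\phi_N\|_2=O_P(\lambda^N)$, and $\lambda^{-N}w^\top\phi_N$ converges in law to a nondegenerate Gaussian.

*Proof.* Let $\Xi=\|\phi_0\|_2+\sum_{i<N}\lambda^{-i}(\|\zeta_i\|_2+\nu_i)=O_P(1)$. If $u_i\le3\lambda^i\Xi$ for all $i<i'$, then
$$\sum_{i<i'}\lambda^{-i}\|e_i\|_2\le\Xi\cdot O\big(Nd^{-1/4}+\Xi^2\lambda^{2N}/d\big)=o_P(1)\,\Xi.$$
When the last factor $o_P(1)$ is at most one, the recursion gives $\|\phi_{i'}\|_2\le2\lambda^{i'}\Xi$. The bound therefore propagates up to $N$ with high probability. Consequently,
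$$\lambda^{-N}w^\top\phi_N=w^\top\phi_0+\sum_{i<N}\lambda^{-i-1}w^\top\zeta_i+o_P(1).\qquad∎$$

### Proof of Theorem 4.2

**Step 1: linearization.** Let $\theta_k=U_k^\top g_k$. Condition on the past, and consider a sample selected by party $l$. Set
$$y=X_l^\top g_l/\|g_l\|_2,\qquad z_k=U_kR_{kl}\theta_l/\|g_l\|_2.$$
The residuals $(X_k-yz_k)_{k\ne l}$ are unaffected by the selection. With an independent $\tilde y\sim N(0,1)$, we may thus write $X_k=\tilde X_k+(y-\tilde y)z_k$, where $(\tilde X_k)_{k\ne l}$ has the population law. Summing over the groups gives
$$h_{kl}=\tilde h_{kl}+\big(\sqrt{b_l}\,m_q+\chi_l\big)z_k.$$
Here $(\tilde h_{kl})_{k\ne l}$ has the population law, independently over speakers and stages. The variable $\chi_l$ has mean zero and variance $O(1)$.

By (2.2), the squared weights of the $h_{kl}$ inside the parentheses in (2.3) sum to $\gamma$. Hence the component of $g_k$ orthogonal to $U_k$ remains standard Gaussian. By Chebyshev's inequality, with high probability over $O(\log d)$ stages,
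$$|\chi_l|\le d^{1/4},\qquad\|g_l\|_2^2=d_l+\|\theta_l\|_2^2+O(d^{3/4}).$$

Let $\phi=(\|v_k\|_2\theta_k)_{k\text{ active}}$. Substitute the value of $b_l$ and $\|v_k\|_2=\alpha_k^{1/2}c_k^{-1/4}$ into (2.3). We obtain the recursion of Lemma B.1, with $\nu_i=0$ and
$$A=\frac{I+\gamma\Omega/\Gamma}{\sqrt{1+\gamma}}$$
restricted to the active blocks. By Proposition 3.1, $\lambda=\sqrt{1+\gamma}$.

**Step 2: escape.** A stage costs $(1+o(1))q\gamma d/(m_q^2\Gamma)$ bits. Reaching $\lambda^{2N}=d^{\beta'+o(1)}$, for $\beta'>0$, therefore costs
$$(1+o(1))\,\beta'B^*\cdot\frac{2q\ln2}{m_q^2}\cdot\frac{\gamma}{\ln(1+\gamma)}\tag{B.1}$$
bits. Both fractions tend to one as $q\to\infty$ and $\gamma\to0$. For part 1, we may assume $\epsilon<\beta$. Take $\beta'=\beta-\epsilon/2$, fix $q$ large and $\gamma$ small, and output $g_k/\|g_k\|_2$. Lemma B.1 gives the claim.

For $\beta>1$, let $\ell_d=\ln\ln d$, and stop when $\lambda^{2N}\asymp d/\ell_d^2$. Set $t_k=\theta_k/\|g_k\|_2$ for active parties and $t_k=0$ otherwise. Since $\|\Omega\phi\|_2\ge\Gamma|w^\top\phi|$, Lemma B.1 shows that, with high probability,
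$$\max_{k\ne l}\|R_{kl}t_l\|_2\ge\ell_d^{-2}.\tag{B.2}$$

**Step 3: transfers.** Suppose party $l$ holds a vector $g$ with $\|g\|_2\le2$. It writes $\|g\|_2$ to precision $1/d$. It also writes the signs of $X_l^\top g$ on $\lceil d\sqrt{\ln d}\rceil$ fresh samples. Party $k$ averages $\sqrt{\pi/2}\,\|g\|_2\operatorname{sign}(X_l^\top g)X_k$ over these samples. This estimates $U_kR_{kl}U_l^\top g$ with mean squared error $O((\ln d)^{-1/2})$.

Starting from the normalized $g_l$, apply transfers along all walks $k_0,\dots,k_i$ with $1\le i\le r$ and consecutive parties distinct. This costs $O(d\sqrt{\ln d})$ bits. Since $\|R_{kl}\|_2\le1$, party $k_i$ obtains
$$U_{k_i}R_{k_ik_{i-1}}\cdots R_{k_1k_0}t_{k_0}+O_P\big((\ln d)^{-1/4}\big).\tag{B.3}$$
Each party normalizes and outputs the longest vector it received. Part 2 follows from (B.2), because $\ell_d^2(\ln d)^{-1/4}\to0$.

**Step 4: the whole subspace.** Let $R$ be irreducible and $t\ne0$. Consider the family spanned by the latent vectors in (B.3) over walks of length at most $i$, now including length zero. Its total dimension increases with $i$ until the family is invariant. It is therefore full at $i=r-1$.

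Hence the walks of lengths $1,\dots,r$ span the family $\big(\sum_{l\ne k}\operatorname{range}R_{kl}\big)_k$. This family is invariant and nonzero, so it is full. By compactness of the unit sphere, the noiseless vectors in (B.3) at party $k$ have $r_k$-th singular value at least $c\|t\|_2$, for a constant $c>0$. By (B.2), this dominates the error. The leading $r_k$ left singular vectors of the received vectors thus give a consistent $\hat U_k$. ∎

## C Detailed Proofs in Section 5

### C.1 Moments of Unpinned Columns

Fix $k$ and $t$. Let $x,x'$ be columns $j_k+1$ and $j_k+2$ of $W_k$. Define the symmetric bilinear form
$$\mathcal C_t(A,A')=\operatorname{Cov}\big(x^\top Ax,\ x'^\top A'x'\mid\mathcal G_t\big)$$
on $n\times n$ matrices. Let $\|\mathcal C_t\|_{\rm F}$ be the Euclidean norm of its $n^4$ entries. Like $D^k_t$, this form depends only on $Z_k$, $\Pi_t$ and the pinned columns of $W_k$.

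**Lemma C.1.** For every $A$ with $\|A\|_{\rm F}\le1$:

1. $\mathbb E[(x^\top Ax-\operatorname{tr}A)^2\mid\mathcal G_t]\le\Lambda$. In particular, $\|D^k_t\|_{\rm F}\le\Lambda$.
2. $\mathcal C_t(A,A)\ge-\Lambda/d$.
3. $\mathbb E\|\mathcal C_t\|_{\rm F}^2\le\Lambda/d$.

*Proof.* Condition on $\mathcal G_t$. The $p\ge d/\Lambda$ unpinned columns form a matrix $W'$. By (5.1), its law is invariant under right rotations and has density at most $e^L$ relative to the standard Gaussian law.

Let $f(x)=x^\top Ax-\operatorname{tr}A$. We use two standard dimension-free facts (Janson, 1997). First, the $L^1$ and $L^2$ norms of a Gaussian polynomial of degree two are comparable. Second, $\mathbb E e^{c|f|}\le e$ under the standard Gaussian law, for an absolute constant $c>0$.

For fixed $W'$ and $\theta$ uniform on the unit sphere, $f(W'\theta)$ is a quadratic form in $\theta$. The first fact and polar coordinates give
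$$\mathbb E_\theta f(W'\theta)^2\le O(1)\big(\mathbb E_\theta|f(W'\theta)|\big)^2.$$
Let $\bar f(W')$ be the average of $|f|$ over the columns. Then $\mathbb E_\theta|f(W'\theta)|$ is the mean of $\bar f(W'O)$ over a uniform orthogonal $O$. Invariance and Jensen's inequality give $\mathbb Ef(x)^2\le O(1)\,\mathbb E\bar f^2$. The second fact gives $\mathbb P(\bar f>u)\le e^{L+p-cpu}$. Hence $\mathbb E\bar f^2=O((1+L/p)^2)\le\Lambda$. Since $\langle A,D_t^k\rangle=\mathbb Ef(x)$, part 1 follows.

The sum of $f$ over the $p$ exchangeable columns has nonnegative variance. Thus $\mathcal C_t(A,A)\ge-\operatorname{Var}f(x)/(p-1)$, which proves part 2.

For part 3, let $D^{(j)}$ be $D^k_t$ computed with $j$ pinned columns, for $0\le j\le J_k$. By exchangeability, $I+D^{(j)}$ is also the conditional second moment of the last column. So $D^{(j)}$ is a martingale in $j$, and by part 1 its squared increments have total expectation at most $\Lambda$. With $j=j_k$,
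$$\mathcal C_t(A,A')=\operatorname{Cov}\big(x^\top Ax,\ \langle A',D^{(j+1)}-D^{(j)}\rangle\mid\mathcal G_t\big).$$
Square this, apply Cauchy–Schwarz, maximize over $\|A\|_{\rm F}\le1$, and sum over an orthonormal basis of matrices $A'$. We get
$$\|\mathcal C_t\|_{\rm F}^2\le\Lambda\,\mathbb E\big[\|D^{(j+1)}-D^{(j)}\|_{\rm F}^2\mid\mathcal G_t\big].$$
Averaging over the $J_k\asymp d$ values of $j$ proves part 3. ∎

### C.2 Proof of Lemma 5.2

Fix a unit vector $a\in\mathbb R^{r_l}$, and set $\xi=Z_la$ and $f=F_la$. The row covariance between $ZR^{-1}$ and $Z$ is the identity. Hence, before conditioning on the board, $f$ is independent of $(Z_l,W_l)$ and has law $N(0,\nu I_n)$, where
$$\nu=a^\top(R^{-1})_{ll}\,a-1.$$
Let $x,x'$ and $\mathcal C=\mathcal C_t$ refer to party $l$, and put $\Sigma=I+D^l_t$. Note that $(P_l-M^l_t)a=\xi-\Sigma f$.

**A Stein identity.** Rotate the columns $\xi$ and $x$ into each other. The generator $\partial$ of this rotation satisfies $\partial Z_l=xa^\top$ and $\partial x=-\xi$. Hence
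$$\partial\xi=x,\qquad\partial f=-\nu x.$$
The rotation preserves Lebesgue measure and all factors in (5.1). The derivative of the logarithm of the Gaussian density of $(Z,W)$ is $-x^\top P_la+x^\top\xi=x^\top f$. Differentiating the change of variables gives
$$\mathbb E[\partial\varphi+\varphi\,x^\top f]=0$$
for every polynomial $\varphi$ whose coefficients are bounded functions of the board and of variables fixed by the rotation.

Let $\psi$ be a column of $A$, which is such a function. Define
$$e=\psi^\top\xi-(\psi^\top x)(x^\top f),\qquad e'=\psi^\top\xi-(\psi^\top x')(x'^\top f).$$
Taking $\varphi=(\psi^\top x)e'$ yields
$$\mathbb E[ee']=\mathbb E(\psi^\top x)^2+\nu\,\mathbb E\big[(\psi^\top x)(x^\top x')(x'^\top\psi)\big].$$
Now evaluate both sides by conditioning on $\mathcal G_t$. With $(\mathbf e_b)$ the standard basis of $\mathbb R^n$, we obtain
$$\mathbb E\big(\psi^\top(\xi-\Sigma f)\big)^2=\mathbb E\Big[\psi^\top\Sigma\psi+\nu\|\Sigma\psi\|_2^2+\nu\sum_b\mathcal C(\psi\mathbf e_b^\top,\psi\mathbf e_b^\top)-\mathcal C(\psi f^\top,\psi f^\top)\Big].\tag{C.1}$$
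The first two terms are at most $\Lambda\|\psi\|_2^2$. Let $\mathcal E\ge0$ be the supremum of the last two terms together over $\|\psi\|_2\le1$. It suffices to show $\mathbb E\mathcal E\le\Lambda$, since we can then sum (C.1) over the columns of $A$ and over a basis of vectors $a$.

**The remainder.** If $\nu=0$, then $\mathcal E=0$. Otherwise, condition on $(Z_l,W_l,j_l,\Pi_t)$, which fixes $\mathcal C$. By (5.1), the law of $f$ then has density at most $e^L$ relative to $N(0,\nu I)$.

Talagrand's (1996) inequality states that the squared $2$-Wasserstein distance to $N(0,\nu I)$ is at most $2\nu$ times the relative entropy. So we can couple
$$f=g+h,\qquad g\sim N(0,\nu I),\qquad\mathbb E\|h\|_2^2\le2\nu L.$$
Expand $\mathcal C(\psi f^\top,\psi f^\top)$ accordingly. Uniformly over $\|\psi\|_2\le1$, the three contributions to $\mathcal E$ are bounded as follows.

- The term quadratic in $g$, combined with the sum over $b$, is at most the Frobenius norm of the matrix with entries $\sum_{b,b'}\mathcal C_{ib,i'b'}(g_bg_{b'}-\nu\mathbf 1_{b=b'})$. This norm has second moment at most $2\nu^2\|\mathcal C\|_{\rm F}^2$.
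- The cross term is at most $2\|h\|_2$ times the Euclidean norm of the array $\sum_b\mathcal C_{ib,i'b'}g_b$. This norm has second moment $\nu\|\mathcal C\|_{\rm F}^2$.
- By Lemma C.1(2), $-\mathcal C(\psi h^\top,\psi h^\top)\le\Lambda\|h\|_2^2/d$.

The conditional mean of $\mathcal E$ is therefore $O\big((1+\sqrt L)\|\mathcal C\|_{\rm F}+\Lambda L/d\big)$. Lemma C.1(3) and $L\le\Lambda d$ complete the proof. ∎

### C.3 Proof of Lemma 5.3

**Proof of (5.3).** By (5.1), the law of $W_k$ given $(Z,\Pi_t)$ has density at most $d^{2(t-s)}$ relative to its law given $(Z,\Pi_s)$. Let $p_t,p_s$ be the densities of $x_k$ given $\mathcal G_t,\mathcal G_s$. The chain rule over columns gives
$$\mathbb E[\mathrm{KL}(p_t\|p_s)\mid Z,\Pi_t]\le2(t-s)\ln d/J_k.$$
For $f(x)=x^\top Ax-\operatorname{tr}A$ with $\|A\|_{\rm F}\le1$, Cauchy–Schwarz and Lemma C.1(1) give
$$\langle A,\Delta^k\rangle^2\le\int f^2(\sqrt{p_t}+\sqrt{p_s})^2\int(\sqrt{p_t}-\sqrt{p_s})^2\le\Lambda\,\mathrm{KL}(p_t\|p_s).$$
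Maximizing over $A$ proves (5.3).

The $\Delta^k$ are independent given $(Z,\Pi_t)$. Hence we also have
$$\mathbb E\big[\|\Delta^k\|_{\rm F}^2\|\Delta^l\|_{\rm F}^2\big]\le\Lambda(t-s)^2/d^2\qquad(k\ne l).\tag{C.2}$$

**The first bound in (5.4).** For a $\mathcal G_s$-measurable matrix $E$, the law of total covariance gives
$$\mathbb E[\langle E,\Delta^k\rangle^2\mid\mathcal G_s]=\mathcal C_s(E,E)-\mathbb E[\mathcal C_t(E,E)\mid\mathcal G_s]\le\big(\|\mathcal C_s\|_{\rm F}+\Lambda/d\big)\|E\|_{\rm F}^2.$$
Sum over the outer products $E$ of a column of $A$ with a column of $A'$, and apply Lemma C.1(3).

**The second bound in (5.4).** Each $D^k$ is a $\mathcal G$-martingale. By conditional independence, so is
$$D^k_tD^l_t=\mathbb E[(x_kx_k^\top-I)(x_lx_l^\top-I)\mid\mathcal G_t].$$
Split $[s,t]$ into $J=\lceil d^{1/4}\rceil$ intervals of at most $\lceil B/J\rceil$ bits each. Let $E_i^k$ be the increment of $D^k$ on interval $i$, and put $E^k_{<i}=\sum_{i'<i}E^k_{i'}$. Then
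$$\Delta^k\Delta^l=\sum_i\big(E^k_{<i}E^l_i+E^k_iE^l_{<i}+E^k_iE^l_i\big)$$
is a sum of martingale differences. Multiply by $A^\top$ on the left and $A'$ on the right. The first two terms in each summand have second moment at most $\Lambda d^{-1/2}$, by the bound just proved. The third has second moment at most $\Lambda/J^2$, by (C.2). The total is at most $\Lambda(Jd^{-1/2}+1/J)\le\Lambda d^{-1/4}$. ∎

### C.4 Proof of Proposition 5.4

Let $T=\lceil e^{\sqrt{\ln d}}\rceil$, so that $\Lambda=T^{o(1)}$ and $T=d^{o(1)}$. Split the board into $T$ blocks of at most $\lceil B/T\rceil$ bits. In this proof, $t=0,\dots,T$ counts blocks, and all matrix norms and error terms are in Frobenius norm. Set $\Delta^k_t=D^k_t-D^k_{t-1}$, and note that $D_0^k=0$.

Define subspaces $V_t\subseteq\mathbb R^n$ and matrices $H^k_t$ recursively. Let $V_0=\{0\}$ and
$$H^k_t=(I-\operatorname{Proj}_{V_{t-1}})\,\Delta^k_tY^k_{t-1}.$$
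Let $V_t$ be spanned by $V_{t-1}$ and the columns of $H^k_t$, $Y^k_t$ and $D^k_tY^k_t$, over all $k$. Thus $\dim V_t\le3rT$. Put
$$N^k_t=\sum_{s\le t}(H^k_s)^\top H^k_s,\qquad S_t=T^8+\sum_k\sqrt{c_k}\operatorname{tr}N^k_t.$$

Call a matrix *known at time $s$* if it is one of $D^k_u$, $M^k_u$, $Y^k_u$, $H^k_u$ or $\operatorname{Proj}_{V_u}$ with $u\le s$. There are $O(T)$ such matrices, and they are $\mathcal G_s$-measurable.

**Step 1: a good event.** Define
$$\delta_t=T^{-1/2}+\sum_k\|\Delta^k_t\|,\qquad\pi_t=T^{-2}+\sum_{k\ne l}\|\Delta^k_t\|\|\Delta^l_t\|,\qquad\tau_t=\delta_t\pi_t.$$
With high probability, the following three statements hold.

**(a)** $\sum_t\delta_t^2\le\Lambda$ and $\sum_t\pi_t^2\le\Lambda/T$. Consequently, $\sum_t\tau_t\le\Lambda T^{-1/2}$.

**(b)** $\|M^k_t-M^k_{t-1}-\Delta^k_tY^k_t\|\le T$ for all $k,t$.

**(c)** For all $s\le t$, all $k\ne l$, and all $A,A'$ known at time $s$, the matrices
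$$A^\top(D^k_t-D^k_s)A'\qquad\text{and}\qquad A^\top(D^k_t-D^k_s)(D^l_t-D^l_s)A'$$
have norm at most $d^{-1/10}\|A\|\|A'\|$.

Each statement follows from Markov's inequality. For (a), use (5.3) and (C.2). For (b), the matrix in question equals $\sum_{l\ne k}\Delta^k_t(P_l-M^l_t)R_{lk}$ by (5.2). Since $\Delta_t^k$ does not depend on $Z_l$ except through the board, Lemma 5.2 bounds its second moment by $\Lambda$. For (c), use (5.4) and a union bound over $O(T^4)$ choices.

The rest of the proof is deterministic on this event.

**Step 2: increments.** Let $M_t=[M^1_t,\dots,M^K_t]$ and $\mu_t=T^4+\max_{s\le t}\|M_s\|$. Fix $t$. In this step, $M^k,Y^k,D^k,\mu$ denote values at time $t-1$. We write $\Delta^k=\Delta^k_t$, and $\dot M^k,\dot Y^k$ for the increments from $t-1$ to $t$. By (b),
$$\dot M^k=\Delta^kY^k+\sum_{l\ne k}\Delta^k\dot M^lR_{lk}+O(T).\tag{C.3}$$

Also by (b), $\|\dot M^l\|=O(\|\Delta^l\|\mu_t+T)$. Since $\pi_t\mu_t\ge T^2$, the last two terms of (C.3) are $O(\pi_t\mu_t)$. Thus $\mu_t\le\Lambda\mu+O(\pi_t)\mu_t$. As $\pi_t=o(1)$, we get $\mu_t\le\Lambda\mu$. It follows that
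$$\dot M^k=\Delta^kY^k+O(\Lambda\pi_t\mu),\qquad\|\dot M^k\|\le\Lambda\delta_t\mu,\qquad\|\Delta^k\dot M^l\|\le\Lambda\pi_t\mu\quad(k\ne l).\tag{C.4}$$
Substituting the first estimate into (C.3), and using $T\le\tau_t\mu$, gives
$$\dot M^k=\Delta^kY^k+\sum_{l\ne k}\Delta^k\Delta^lY^lR_{lk}+O(\Lambda\tau_t\mu).\tag{C.5}$$

Since $\tau_t\ge T^{-5/2}$, we have $d^{-1/10}T^{O(1)}\le\tau_t$. Let $A$ be known at time $t-1$. Applying (c) to (C.5), to (C.4), and to the definition of $H_t^k$ gives
$$\|A^\top\dot M^k\|+\|A^\top\Delta^k\dot M^l\|\le\Lambda\tau_t\mu\|A\|\quad(k\ne l),\qquad\|H^k_t-\Delta^kY^k\|\le\tau_t\mu.\tag{C.6}$$

The increment of $(M^k)^\top M^l$ is
$$(M^k)^\top\dot M^l+(\dot M^k)^\top M^l+(\dot M^k)^\top\dot M^l.$$
The first two terms are $O(\Lambda\tau_t\mu^2)$ by (C.6). For $k\ne l$, the third equals $(Y^k)^\top\Delta^k\dot M^l+O(\Lambda\tau_t\mu^2)$, so it obeys the same bound. For $k=l$, it equals $(H^k_t)^\top H^k_t+O(\Lambda\tau_t\mu^2)$.

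Next, drop the superscript $k$. The increment of $Y^\top DY$ is
$$Y^\top\Delta Y+Y^\top(D+\Delta)\dot Y+\dot Y^\top(D+\Delta)Y+\dot Y^\top(D+\Delta)\dot Y.$$
Here $\dot Y$ involves only $\dot M^l$ with $l\ne k$. Use (c) for $Y^\top\Delta Y$, use (C.6) for $D\dot Y$ and $Y^\top\Delta\dot Y$, and use (C.4) for $\dot Y^\top\Delta\dot Y$. The whole increment is $O(\Lambda\tau_t\mu^2)$.

**Step 3: Gram matrices.** Summing these increments and using (a), we obtain, uniformly in $t$,
$$M_t^\top M_t=\operatorname{diag}(N^1_t,\dots,N^K_t)+o(\mu_t^2),\qquad(Y^k_t)^\top D^k_tY^k_t=o(\mu_t^2).$$
Since $N_t^k$ increases with $t$, the first relation implies $\mu_t^2=O(S_t)$. Using (c) to replace $D^k_t$ by $D^k_T$, we conclude that
$$(Y^k_t)^\top(I+D^k_T)Y^k_t=\Phi_k(N_t)+o(S_t).\tag{C.7}$$

The columns of $H^k_t$ are orthogonal to those of $Y^k_{t-1}$ and $D^k_{t-1}Y^k_{t-1}$. Also, $(Y^k_{t-1})^\top\Delta^k_tH^k_t=(H^k_t)^\top H^k_t$. Applying (c) on $[t,T]$ therefore gives
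$$\operatorname{tr}\big((Y^k_{t-1})^\top(I+D^k_T)H^k_t\big)\ge\|H^k_t\|^2-\Lambda d^{-1/10}S_{t-1}.\tag{C.8}$$

**Step 4: entropy.** Condition on $\mathcal G_T$, and let $z\sim N(0,I_n)$. The vector $(H^k_t)^\top z$ is independent of $\operatorname{Proj}_{V_{t-1}}z$. Successive conditioning shows that, for any numbers $w_t$,
$$\mathbb E_z\exp\sum_t\Big(\frac{w_t}{\sqrt{c_k}}\,z^\top H^k_t(Y^k_{t-1})^\top z-\frac{w_t^2}{2c_k}\big\|H^k_t(Y^k_{t-1})^\top z\big\|^2\Big)=1.$$
By the variational formula for relative entropy, $\kappa_k$ is at least the conditional mean of this exponent with $z$ replaced by $x_k$. The conditional second moment of $x_k$ is $I+D^k_T$.

Interpolate $N_t$ and $S_t$ linearly between integer times, and choose
$$w_t=\frac1\Gamma\int_{t-1}^t\frac{du}{S_u}\le\frac1{\Gamma S_{t-1}}.$$
With $\ell=\ln(S_T/S_0)$, we have $\sum_tw_t(S_t-S_{t-1})=\ell/\Gamma$. The error in (C.8) contributes $o(1)$ in total. The error in (C.7) contributes $o(1)\sum_tw_t^2S_{t-1}(S_t-S_{t-1})=o(\ell)$. Therefore,
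$$\sum_kc_k\kappa_k\ge\frac\ell\Gamma-\frac12\sum_tw_t^2\sum_k\operatorname{tr}\big((N^k_t-N^k_{t-1})\Phi_k(N_{t-1})\big)-o(1+\ell).\tag{C.9}$$

For $u\in(t-1,t)$, we have $\Phi_k(N_{t-1})\preceq\Phi_k(N_u)$. The inner sum in (C.9) thus lies between $0$ and $\frac12\frac{d}{du}Q(N_u)$. By Jensen's inequality, integration by parts and Proposition 3.1, the middle term of (C.9) has size at most
$$\frac1{4\Gamma^2}\int_0^T\frac{dQ(N_u)}{S_u^2}=\frac1{4\Gamma^2}\Big(\frac{Q(N_T)}{S_T^2}+2\int_0^T\frac{Q(N_u)}{S_u^2}\,\frac{dS_u}{S_u}\Big)\le\frac{1+2\ell}{4\Gamma}.$$
Hence $\sum_kc_k\kappa_k\ge(1-o(1))\,\ell/(2\Gamma)-O(1)$. Finally, $\mu_T^2=O(S_T)$ and $S_0=d^{o(1)}$ give $\ell\ge\ln(1+\|M_T\|^2)-o(\ln d)$. ∎

### C.5 Proof of Theorem 5.1

Suppose the probability in the theorem stays bounded away from zero along a subsequence. Fix the public randomness so that this remains true.

Extend the protocol as follows. Each party $k$ writes the signs of $X_k^\top\hat u_k$ on $d$ fresh samples. Let $s_k\in\mathbb R^n$ be the unit vector formed from these signs, divided by $\sqrt d$. Given $U_k$ and $\hat u_k$, the vector $Z_k^\top s_k$ has mean $\sqrt{2d/\pi}\,U_k^\top\hat u_k$ and total variance at most $r_k$.

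The extended protocol has $B\le\beta B^*+Kd$ bits. Apply the preparations of Section 5 to it, and define
$$\mathcal S=\Big\{\max_k\|Z^\top s_k\|_2^2\ge\tfrac12d^{\beta+\epsilon}\Big\}\cap\Big\{\mathbb P(\Pi_B\mid Z)\ge2^{-B}/d\Big\},$$
where $\mathbb P(\Pi_B\mid Z)$ is the conditional probability of the realized board. The second event fails with probability at most $1/d$. Thus $\mathbb P(\mathcal S)$ stays bounded away from zero. Moreover, $\mathcal S$ is determined by $(Z,\Pi_B)$.

Each $s_k$ is a function of the board, so Lemma 5.2 applies with $A=s_k$ for every $l$. Since $Z=[P_1,\dots,P_K]R$, with high probability
$$\|Z^\top s_k\|_2\le\Lambda+O\Big(\sum_l\|M^l_B\|_{\rm F}\Big).$$
By Proposition 5.4, on $\mathcal S$ outside an event of probability $o(1)$,
$$\sum_kJ_k\kappa_k\ge(\beta+\epsilon-o(1))\frac{d\ln d}{2\Gamma}.\tag{C.10}$$

On the other hand, given $(Z,\Pi_B)$, the $W_k$ are independent. Their joint density relative to the standard Gaussian law is at most $1/\mathbb P(\Pi_B\mid Z)$. The chain rule over columns gives, on $\mathcal S$,
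$$\mathbb E\Big[\sum_kJ_k\kappa_k\,\Big|\,Z,\Pi_B\Big]\le B\ln2+\ln d\le(\beta+o(1))\frac{d\ln d}{2\Gamma}.$$
Since $\kappa_k\ge0$, integrating this bound and (C.10) over $\mathcal S$ gives a contradiction. ∎

### C.6 Proof of Theorem 5.5

**Part 1.** Start from a rank-one instance with correlation $\rho_j$ and dimensions $d_k-p+1$. Using public randomness, the parties generate the other $p-1$ latent pairs and append them as new coordinates. Each party then applies a private uniform rotation. This produces the rank-$p$ instance with independent uniform $U_1,U_2$.

An estimate of the $j$-th column can be rotated back and restricted to the original coordinates. The claim now follows from Theorem 5.1 and Proposition 3.2(1).

**Part 2.** Run (2.3) with $v_k=(2\sqrt{c_k})^{-1/2}\mathbf e_j$, and with $\Gamma$ replaced by $\Gamma_j=\rho_j^2/(2\sqrt{c_1c_2})$. Condition (2.2) still holds, so Step 1 of Appendix B gives the same linearization. Its matrix $A$ has eigenvalues and eigenvectors
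$$\lambda_i^\pm=\frac{1\pm\gamma\rho_i/\rho_j}{\sqrt{1+\gamma}},\qquad\frac{(\mathbf e_i,\pm\mathbf e_i)}{\sqrt2}.$$
Take $\gamma<\rho_j/\rho_1$. Then $\lambda_1^+>\dots>\lambda_j^+=\sqrt{1+\gamma}$, and all other eigenvalues lie in $(0,\lambda_j^+)$.

Fix a large integer $N_0$. Let $f$ be the polynomial of degree at most $j-1$ with
$$f(\lambda_i^+)=(\lambda_j^+/\lambda_i^+)^{N_0}\qquad(i\le j).$$
Its coefficients are bounded uniformly in $N_0$.

An *epoch* consists of $N_0+j-1$ stages, followed by a local step. In this step, each party combines its iterates numbered $N_0,\dots,N_0+j-1$ using the coefficients of $f$, and divides by a constant $\varsigma$. The components of these iterates orthogonal to $U_k$ form a stationary Gaussian autoregression. We choose $\varsigma>0$ so that their combination is again standard Gaussian. This constant is bounded above uniformly in $N_0$.

The linear part of an epoch is $f(A)A^{N_0}/\varsigma$. For large $N_0$, its norm is $(\lambda_j^+)^{N_0}/\varsigma>1$. This value is its eigenvalue on every vector $(\mathbf e_i,\mathbf e_i)$ with $i\le j$. An epoch has a fixed number of stages, so Lemma B.1 applies to epochs, with $\nu_i$ the sum of the norms of the stage noises within the epoch.

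Stop when the squared amplification is of order $d/\ell_d^2$. With high probability, for each $i\le j$, the $i$-th coordinate of $t_1$ or of $t_2$ has magnitude at least $\ell_d^{-2}$. The cost is (B.1) with $\beta'B^*$ replaced by $B_j$, times a factor that tends to one as $N_0\to\infty$.

Finally, apply the transfers (B.3), with $r=2p$. For each starting party $l$, party $k$ obtains $U_kR_{12}^et_l$ for $p$ consecutive exponents $e$ of the same parity, up to error $O_P((\ln d)^{-1/4})$. Since $\rho_i$ has multiplicity one, polynomial interpolation gives a fixed linear combination that isolates $(t_l)_i\,U_k\mathbf e_i$. Party $k$ normalizes the longer of the two resulting vectors, for $l=1,2$. The error, up to sign, is $O_P(\ell_d^2(\ln d)^{-1/4})=o_P(1)$. ∎
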